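# Approximating the criticality of cohesive clusters without submodularity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The criticality of a region is the expected number of extra infections caused by a drop in its vaccination rate. Existing guarantees for finding a critical cluster of $k$ block groups treat this objective as submodular. For a fixed source of infection it is not. We ask how well it can nevertheless be approximated, and what changes when $r$ clusters lose coverage together.

We consider arbitrary undirected contact networks with independent transmissions. We assume that clusters are *cohesive*, meaning that any two residents of an undervaccinated cluster are connected inside it with constant probability. We also assume that the optimum adds at least one expected case and at least doubles the expected number of secondary cases. For fixed $r$ and fixed vaccination rates, we give a randomized polynomial-time $O(k^{r-1}\log^{r+1}k)$-approximation.

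For one cluster the ratio is $O(\log^2 k)$, and the exponent 2 is optimal unless NP has randomized quasi-polynomial algorithms. For $r\ge2$, the exponent $r-1$ is optimal under the Strongish Planted Clique Hypothesis.

## KEYWORDS

Criticality, percolation inequalities, approximation algorithms, epidemic spread

## 1 INTRODUCTION

A local decline in vaccination can cause an outbreak in a well-protected population. Cadena, Marathe and Vullikanti [5] measure this risk by *criticality*, the expected increase in infections when a region becomes undervaccinated. They seek a connected region of at most $k$ block groups with maximum criticality. In ECrit the source of infection is fixed, and in MaxCrit it is placed inside the region. Their analysis takes the objective to be submodular, so that contiguity appears to be the obstacle to a good approximation.

However, two unvaccinated people on one transmission path reinforce each other, and a three-node path already shows that ECrit is not submodular (Section 3.2). This raises a question: *is contiguity an obstacle at all, or is it what makes criticality tractable?* We study this by allowing $r$ clusters and determining how the approximation ratio depends on $r$. We obtain the following results.

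**1. A replacement for submodularity.** We assume that any two residents of an undervaccinated cluster are connected inside it with probability at least $\theta$. The case $\theta=1$ corresponds to an assumption of [5, Section 3.3.2]. The criticality of one cluster is then comparable to a *product* of two submodular functions, up to an additive error $B$, the baseline number of secondary cases. One factor is the chance that the disease arrives, and the other is the outbreak the cluster produces (Section 3.3).

**2. An algorithm for all undirected contact networks.** Suppose that the optimum OPT is at least 1, and put $\Lambda=1+B/\mathrm{OPT}$. For fixed $r$, $\theta$ and vaccination rates, we obtain ratio $O(\Lambda^r k^{r-1}\log^{r+1}k)$ (Theorem 3). No small-world or geometric assumption is used.

**3. Nearly matching lower bounds.** When $\mathrm{OPT}\ge\max(B,1)$, we have $\Lambda\le2$, and the bounds in Table 1 nearly match. Under the stated hypotheses, one cluster costs two logarithms and each further cluster costs a factor of about $k$. The lower bounds use transmission probabilities that vary between edges.

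**4. The role of the assumptions.** Without cohesion, one cluster is NP-hard to approximate within $n^{1-\varepsilon}$. Without a bound on $\Lambda$, one cluster is as hard as Densest Subgraph, provided the search may be confined to part of the population and the vaccination rate is part of the input (Theorem 2).

**Table 1: Ratios for ECrit with constant cohesion, fixed vaccination rates and $\mathrm{OPT}\ge\max(B,1)$**

| | One cluster | Fixed $r\ge2$ clusters |
|---|---|---|
| Achieved (Theorem 3) | $O(\log^2k)$ | $O(k^{r-1}\log^{r+1}k)$ |
| Impossible (Theorem 1) | $O(\log^{2-\varepsilon}k)$ | $o(k^{r-1})$ |
| Hypothesis for the lower bound | NP has no randomized quasi-polynomial algorithms | Strongish Planted Clique |

## 2 PRELIMINARIES

Let $G=(V,E)$ be an undirected contact graph on $n$ nodes. The block groups, or *blocks*, form a graph $H$ that records adjacency on the map. Block $b$ has a nonempty set $V(b)$ of residents, these sets are disjoint, and $V(R)=\bigcup_{b\in R}V(b)$. We allow nodes that belong to no block, which models a search confined to one jurisdiction. A *cluster* is a set of at most $k$ blocks that is connected in $H$. We assume $2\le k\le n$.

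A nonempty set $S\subseteq V$ of sources is infected initially. Each edge $e$ is *live* with probability $p_e$. A node is *open* if it is unvaccinated, and sources always count as open.

Under the baseline vaccination vector $\mathbf x$, each non-source node is open with probability $q=1-\gamma$. Under $\mathbf x^R$, this probability rises to $q'=1-\gamma'$ on $V(R)$, where $0\le\gamma'<\gamma<1$. All node and edge states are independent. A node is infected if a path of open nodes and live edges joins it to $S$. This describes the final state of an SEIR epidemic with a fixed infectious period and symmetric transmission probabilities.

Unless stated otherwise, probabilities refer to the baseline. Table 2 defines the remaining notation.

**Table 2: Notation**

| Notation | Description |
|---|---|
| $A\leftrightarrow A'$ | Some path from $A$ to $A'$, possibly a single node, has live edges and open *interior* nodes |
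| $\mathrm{out}(A)$ | The non-source nodes $v$ such that $v\in A$, or $v$ is open and $A\leftrightarrow\{v\}$ |
| $I$ | $\mathrm{out}(S)$, the secondary cases at baseline |
| $B$ | The expected size of $I$ |
| $\#\mathrm{inf}(\mathbf x)$ | The expected number of infections under $\mathbf x$ |
| $\kappa$ | $1-\sqrt{q/q'}$, about $0.83$ for $\gamma=0.97$ and $\gamma'=0$ |

We use the following facts about finitely many independent binary coordinates. A coordinate is *on* if it is open or live. For increasing events, $\mathcal A_1\circ\dots\circ\mathcal A_m$ means that the events are certified by pairwise disjoint sets of on coordinates.

- **Harris** [9]. Increasing random variables are positively correlated.
- **BK** [2]. For increasing events, $\Pr(\mathcal A_1\circ\dots\circ\mathcal A_m)\le\prod_i\Pr(\mathcal A_i)$.
- **Reimer** [19]. The probability that two arbitrary events are certified by disjoint sets of coordinates is at most the product of their probabilities.
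- **Russo** [9] and **Efron–Stein** [4]. Let an increasing event have probability $h$, and let coordinate $c$ be on with probability $\pi_c$. Then $\partial h/\partial\pi_c=\Pr(c\text{ is pivotal})$, and $h(1-h)\le\sum_c\pi_c(1-\pi_c)\Pr(c\text{ is pivotal})$.

### 2.1 Cohesion and Problem Formulation

As in [5], let $\mathrm{crit}(R)=\#\mathrm{inf}(\mathbf x^R)-\#\mathrm{inf}(\mathbf x)$.

**Problem 1 ($(k,r)$-ECrit).** *Find at most $r$ clusters, possibly overlapping, whose union has maximum criticality.*

The case $r=1$ is the ECrit problem of [5]. We write OPT for the optimum. A $\rho$-approximation returns a solution of value at least $\mathrm{OPT}/\rho$.

An instance is **$\theta$-cohesive** if the following holds for every cluster $R$ and all $u,u'\in V(R)$. When the nodes of $V(R)$ are open with probability $q'$, a path of open nodes and live edges joins $u$ to $u'$ inside $G[V(R)]$ with probability at least $\theta$.

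## 3 KEY PROPERTIES OF CRITICALITY

### 3.1 Complexity and connections with Densest Subgraph

Densest $m$-Subgraph asks for $m$ vertices of a graph that span the most edges. The Strongish Planted Clique Hypothesis (SPCH) says that, for some $\delta\in(0,1/2)$, no $N^{o(\log N)}$-time algorithm distinguishes $G(N,1/2)$ from the same graph with a planted clique of size $\lceil N^\delta\rceil$. We allow randomized algorithms throughout. Under SPCH, Densest $m$-Subgraph has no polynomial-time $o(m)$-approximation [17, Theorem 2].

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$ and let $\gamma'=0$. Consider 1-cohesive instances in which the blocks cover $V$, the map $H$ is a forest, and $\mathrm{OPT}\ge\max(B,1)$.*

*(a) For every $\varepsilon>0$, $(k,1)$-ECrit has no polynomial-time $O(\log^{2-\varepsilon}n)$-approximation on these instances, unless NP has randomized quasi-polynomial algorithms.*

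*(b) For fixed $r\ge2$, a polynomial-time $\rho$-approximation for $(2m+1,r)$-ECrit on these instances gives an $O(\rho^{1/(r-1)})$-approximation for Densest $m$-Subgraph. Hence SPCH rules out ratio $o(k^{r-1})$.*

By part (b) and [16], the (randomized) Exponential Time Hypothesis already excludes every polylogarithmic ratio for two clusters. The next theorem concerns the assumptions of our algorithm.

**Theorem 2.** *Let $r=1$ and $\gamma'=0$.*

*(a) Without cohesion, ratio $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. This holds even if $\gamma$ is fixed, the blocks cover $V$, and $\mathrm{OPT}\ge\max(B,1)$.*

*(b) Suppose that $\gamma\ge3/4$ is part of the input and that the blocks need not cover $V$. A polynomial-time $\rho$-approximation on all 1-cohesive instances with $\mathrm{OPT}\ge1$ gives an $O(\rho)$-approximation for Densest $m$-Subgraph.*

Both theorems are proved in the Appendix.

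### 3.2 Failure of submodularity

**Observation 1.** *ECrit is not submodular, even on 1-cohesive instances.*

Take a path $s,a,b$ with source $s$, all $p_e=1$, and $\gamma'=0$. Let $a$ and $b$ be adjacent one-person blocks. Then

$$\mathrm{crit}(\{a\})=1-q^2,\qquad \mathrm{crit}(\{b\})=q-q^2,\qquad \mathrm{crit}(\{a,b\})=2-q-q^2 .$$

The third value exceeds the sum of the first two by $\gamma^2$. Thus Lemma 3.1 of [5] does not hold for ECrit as defined there.

### 3.3 Product structure

Fix clusters $\mathbf R=(R_1,\dots,R_\ell)$ and let $U=\bigcup_iV(R_i)$. The *glued graph* contains the open nodes and all of $U$. Its edges are the live edges between these nodes, together with all pairs lying in a common $V(R_i)$. Let $\hat I\supseteq I$ be the set of non-source nodes connected to $S$ in the glued graph, and put

$$\Phi(\mathbf R)=\mathbb E\,|\hat I\setminus I|.$$

We first describe how infection travels in the glued graph, and then compare $\Phi$ with criticality.

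**Lemma 3.1.** *If $v\in\hat I\setminus I$, there are distinct indices $i_1,\dots,i_m$, with $m\ge1$, such that the events*

$$S\leftrightarrow V(R_{i_1}),\quad V(R_{i_1})\leftrightarrow V(R_{i_2}),\quad\dots,\quad v\in\mathrm{out}(V(R_{i_m}))$$

*occur disjointly. Conversely, if these events all occur, disjointly or not, then $v\in\hat I$.*

*Proof.* The converse holds because all the witnessing paths lie in the glued graph.

Now let $v\in\hat I$, and take a self-avoiding path from $S$ to $v$ in the glued graph. Start at its first node and repeat the following step. Advance to the first node, possibly the current one, that lies in a cluster not yet used. Mark that cluster as used, and jump to the last node of the path that lies in it. When no unused cluster remains on the rest of the path, advance to $v$.

Call the portions along which we advance *stretches*. For each edge of a stretch, its first end lies in no unused cluster and its second end lies in no used cluster. Its ends therefore share no cluster, so it is a live edge of $G$. For the same reason, interior nodes of stretches lie outside $U$ and are open. So is $v$, if the last stretch has an edge.

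If no cluster was used, then $v\in I$. Otherwise the stretches are the required disjoint certificates. □

**Lemma 3.2.** *In a $\theta$-cohesive instance,*

$$\kappa\theta^\ell\,\Phi(\mathbf R)\le\mathrm{crit}(R_1\cup\dots\cup R_\ell)\le\Phi(\mathbf R).$$

*Proof.* Call an edge *internal* if its ends share a cluster $R_i$. Condition on the states of all other edges and of all nodes outside $U$. These states determine $\hat I$, and they have the same law before and after the drop in vaccination.

Fix a non-source node $v$. Let $h(y)$ be its conditional probability of infection when the non-source nodes of $U$ are open with probability $y$. Put $h_0=h(q)$ and $h_1=h(q')$. If $v\notin\hat I$, it contributes nothing to either quantity. If $v\in\hat I$, it contributes $1-h_0$ to $\Phi$ and $h_1-h_0$ to the criticality. This proves the upper bound. For the lower bound, we show that for $v\in\hat I$,

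$$h_1\ge\theta^\ell\qquad\text{and}\qquad h_1-h_0\ge\kappa\,h_1(1-h_0).$$

Take the stretches from the proof of Lemma 3.1. Node $v$ is infected if, in each used cluster, an open live path inside the cluster joins the two ends of the jump. These events are increasing and independent of the conditioning. Cohesion and Harris's inequality give $h_1\ge\theta^\ell$.

Next, let $N_E$ count the live pivotal internal edges for the infection of $v$. Let $N_V$ count the open pivotal non-source nodes of $U$. Both are zero unless $v$ is infected. In that case, fix a self-avoiding infection path whose only source is its first node. Every edge counted by $N_E$ lies on this path, and its later end is counted by $N_V$. Hence $N_E\le N_V$. The Efron–Stein inequality and Russo's formula give

$$h(1-h)\le\mathbb E[N_E+N_V]\le2\,\mathbb E N_V=2y\,\frac{dh}{dy}.$$

If $0<h_0<1$, the derivative of $\ln\frac h{1-h}$ is therefore at least $1/(2y)$ on $(q,q')$. Integrating gives

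$$h_0(1-h_1)\le\sqrt{q/q'}\;h_1(1-h_0).$$

This is trivial if $h_0\in\{0,1\}$. It follows that $h_1-h_0=h_1(1-h_0)-h_0(1-h_1)\ge\kappa h_1(1-h_0)$. □

**Corollary 3.3.** *Let $f(R)=\Pr(S\leftrightarrow V(R))$ and $\sigma(R)=\mathbb E|\mathrm{out}(V(R))|$. Both are monotone and submodular. Every cluster $R$ of a $\theta$-cohesive instance satisfies*

$$\kappa\theta\,\big(f(R)\sigma(R)-B\big)\le\mathrm{crit}(R)\le f(R)\sigma(R).$$

*Proof.* Both functions are averages of coverage functions. Lemma 3.1 and BK give $\Phi(R)\le f(R)\sigma(R)$. The converse part of Lemma 3.1 and Harris give

$$\Phi(R)\ge\mathbb E\big[\mathbf 1_{S\leftrightarrow V(R)}\,|\mathrm{out}(V(R))|\big]-B\ge f(R)\sigma(R)-B.$$

Now apply Lemma 3.2. □

Approximating each factor within $O(\log k)$ is not enough when OPT is comparable to $B$, because the term $-B$ then erases the gain. The following form of BK lets us avoid this loss.

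**Lemma 3.4.** *For increasing events $\mathcal A_1,\dots,\mathcal A_m,\mathcal F$ and any $j$,*

$$\Pr\big((\mathcal A_1\circ\dots\circ\mathcal A_m)\setminus\mathcal F\big)\le\Pr(\mathcal A_j\setminus\mathcal F)\prod_{i\ne j}\Pr(\mathcal A_i).$$

*Proof.* Take a configuration in the event on the left. Its certificate for $\mathcal A_j$, together with all its off coordinates, certifies $\mathcal A_j\setminus\mathcal F$. This set is disjoint from the other certificates. Apply Reimer's inequality and then BK. □

## 4 PROPOSED METHODS

### 4.1 Algorithm RelayCrit

By Lemma 3.1, extra infections travel from the source through a sequence of clusters. RelayCrit builds such a sequence from three ingredients.

**(1) Hubs and arms.** Let $a=\lfloor(k-1)/2\rfloor$. A *hub* is a single block or, if $k$ is even, also a pair of adjacent blocks. An *arm* of a hub is the set of blocks on a walk in $H$ that starts in the hub and has at most $a$ steps. Each output cluster has one arm that receives the infection and one that passes it on. The subroutine BestArm (Section 4.1.1) maximizes a coverage function over the arms of a given hub within an integer factor $\alpha=O(\log k)$.

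**(2) Lists of links.** Fix hubs $Z_1,\dots,Z_\ell$. A *link at level 1* is an arm $X_1$ of $Z_1$, and it *occurs* if $S\leftrightarrow V(X_1)$. A *link at level $j\ge2$* is a pair $(Y_{j-1},X_j)$ of arms of $Z_{j-1}$ and $Z_j$, and it occurs if $V(Y_{j-1})\leftrightarrow V(X_j)$. At each level we build a list of links greedily. The *gain* of a link is the probability that it occurs while no earlier link on the list does.

**(3) The last arm.** After choosing one link from each list, we choose an arm $Y_\ell$ of $Z_\ell$ to maximize

$$\Psi=\mathbb E\big[\mathbf 1\{\text{all }\ell\text{ chosen links occur}\}\cdot|\mathrm{out}(V(Y_\ell))\setminus I|\big].$$

**Algorithm 1** RelayCrit$(G,H,S,k,r)$

1. Set $t=200\,r\cdot r!\,nk\alpha$ and $\delta=t^{-r-1}$. Draw $\Theta(n^3t/\delta^2)$ baseline configurations. Evaluate all expectations below on this sample.
2. For each $\ell\le r$ and each sequence of hubs $Z_1,\dots,Z_\ell$, perform steps 3–5.
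3. Build the list at level 1. Repeat $t$ times: apply BestArm to the gain, and append the result.
4. Build the list at each level $j\ge2$. For every block $b$ within distance $a$ of $Z_{j-1}$, let $Y^b$ be a shortest path from $Z_{j-1}$ to $b$. Repeat $t$ times: for each $b$, apply BestArm to the function $X\mapsto\mathrm{gain}(Y^b,X)$, and append the best pair found.
5. For each choice of one link per list, use BestArm to choose $Y_\ell$ for $\Psi$. Record the clusters $R_j=Z_j\cup X_j\cup Y_j$, for $j\le\ell$.
6. Return the recorded solution with the largest $\Psi$.

**Theorem 3.** *Consider a $\theta$-cohesive instance of $(k,r)$-ECrit with $\mathrm{OPT}\ge1$, and let $\Lambda=1+B/\mathrm{OPT}$. For fixed $r$, RelayCrit runs in polynomial time. With probability at least $1-2^{-n}$, it returns at most $r$ clusters whose union has criticality at least*

$$\frac{\kappa\,\theta^r\,\mathrm{OPT}}{C_r\,\Lambda^r\,k^{r-1}\log^{r+1}k},$$

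*where $C_r$ depends only on $r$.*

We first show that hubs and arms capture every cluster.

**Lemma 4.1.** *A hub together with any two of its arms is a cluster. Every cluster is covered by at most six arms of one hub.*

*Proof.* The first claim holds because $|Z|+2a\le k$ for every hub $Z$.

For the second, take a spanning tree of the cluster and a centroid $z$. Every component left after deleting $z$ has at most $k/2$ blocks. If one has more than $a$ blocks, then $k$ is even and the component has exactly $k/2$ blocks. The edge from $z$ to it splits the tree into two subtrees with at most $a$ edges each. Take that edge as the hub.

Otherwise take $\{z\}$ as the hub. Every branch at $z$ has at most $a$ edges. While there are at least four branches, merge the two smallest. Together they have at most $(k-1)/2$ edges, hence at most $a$.

In both cases we get at most three subtrees rooted in the hub, each with at most $a$ edges. Traverse each by a closed walk of at most $2a$ steps. The first half of this walk and the reverse of its second half are arms. □

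*Proof of Theorem 3.* Every function passed to BestArm is an average of coverage functions, and the number of calls is polynomial. The output is feasible by Lemma 4.1. By the converse part of Lemma 3.1, its value $\Psi$ is at most $\Phi(R_1,\dots,R_\ell)$. By Lemma 3.2, its criticality is at least $\kappa\theta^r\Psi$. It remains to bound $\Psi$ from below.

*Sampling.* Consider all gains with respect to lists of length at most $t$, and all values $\Psi$, allowing arbitrary sets of blocks in place of arms. These are $2^{O(nt)}$ expectations of variables in $[0,n]$. By Hoeffding's inequality, all are estimated within $\delta$ with probability at least $1-2^{-n}$. Assume that this happens. Probabilities below refer to the true distribution.

*One sequence of clusters carries much of the optimum.* An optimal solution has $\Phi\ge\mathrm{OPT}$. There are at most $3\,r!$ sequences of distinct indices. Put $w=\mathrm{OPT}/(3\,r!)$. By Lemma 3.1, some sequence $R_1^*,\dots,R_\ell^*$ of optimal clusters satisfies

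$$\sum_{v\notin S}\Pr\big(\mathcal A_1\circ\dots\circ\mathcal A_\ell\circ\mathcal O_v,\ v\notin I\big)\ge w. \tag{1}$$

Here $\mathcal A_1=\{S\leftrightarrow V(R_1^*)\}$, $\mathcal A_j=\{V(R_{j-1}^*)\leftrightarrow V(R_j^*)\}$ for $j\ge2$, and $\mathcal O_v=\{v\in\mathrm{out}(V(R_\ell^*))\}$. Consider the iteration whose hubs are those that Lemma 4.1 gives for these clusters.

*The lists nearly cover the events $\mathcal A_j$.* Put $\alpha_1=6\alpha$, and $\alpha_j=6k\alpha$ for $j\ge2$. Let

$$\tau=\lceil8\ell(1+B/w)\rceil,\qquad t_j=\tau\alpha_j .$$

Since $B\le n$ and $\mathrm{OPT}\ge1$, we have $t_j\le t$. Let $\mathcal F_j$ be the increasing event that one of the first $t_j$ links at level $j$ occurs, and put $f_j=\Pr(\mathcal F_j)$.

The event $\mathcal A_1$ is covered by the events of six links. For $j\ge2$, the event $\mathcal A_j$ is covered by the events of at most $6k$ links $(Y^b,X)$, where $b\in R_{j-1}^*$ and $X$ is one of the arms covering $R_j^*$. So in any round, if the appended link has gain $g$, then

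$$\Pr(\mathcal A_j\text{ occurs and no earlier link does})\le\alpha_j(g+2\delta).$$

The first $t_j$ gains sum to $f_j$, so one of them is at most $f_j/t_j$. With $\eta=12k\alpha\delta$, we obtain

$$\Pr(\mathcal A_j\setminus\mathcal F_j)\le\frac{f_j}\tau+\eta,\qquad\Pr(\mathcal A_j)\le\Big(1+\frac1\tau\Big)f_j+\eta. \tag{2}$$

*The lists retain half the value.* Let $\sigma=\sum_v\Pr(\mathcal O_v)$ and

$$M=\mathbb E\big[\mathbf 1_{\mathcal F_1\cap\dots\cap\mathcal F_\ell}\,|\mathrm{out}(V(R_\ell^*))\setminus I|\big].$$

Harris's inequality gives

$$\sigma\prod_jf_j\le\mathbb E\big[\mathbf 1_{\mathcal F_1\cap\dots\cap\mathcal F_\ell}\,|\mathrm{out}(V(R_\ell^*))|\big]\le M+B. \tag{3}$$

Split (1) according to whether all the $\mathcal F_j$ occur. Lemma 3.4 gives

$$w\le M+\sigma\sum_{j=1}^\ell\Pr(\mathcal A_j\setminus\mathcal F_j)\prod_{i\ne j}\Pr(\mathcal A_i).$$

Changing each of $\ell$ numbers in $[0,1]$ by at most $\eta$ changes their product by at most $\ell\eta$. Also $(1+1/\tau)^{\ell-1}\le2$. By (2), each summand is therefore at most $(2/\tau)\prod_if_i+\ell\eta$. Now (3) yields

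$$w\le M+\frac{2\ell}\tau(M+B)+\ell^2\eta n .$$

The last term is at most $w/4$, by the choice of $\delta$. If $M\le w$, the middle term is at most $w/4$, by the choice of $\tau$. In all cases, $M\ge w/2$.

*One choice of links suffices.* The quantity $M$ is at most the sum of $\Psi$ over the $\prod_jt_j$ choices of links and the at most six arms covering $R_\ell^*$. One of these combinations has $\Psi\ge w/(12\prod_jt_j)$. The output therefore satisfies

$$\Psi\ge\frac{w}{12\alpha\prod_jt_j}-2\delta\ge\frac{w}{24\alpha\prod_jt_j}.$$

Finally, $\prod_jt_j=(6\alpha\tau)^\ell k^{\ell-1}$, where $\tau=O_r(\Lambda)$ and $\ell\le r$. □

#### 4.1.1 Subroutine BestArm

We use the following result of Belgi and Nutov [1, Theorem 3(i)]. The input is a graph, two endpoints, a length budget, an integer $s$, and a value oracle for a monotone submodular function $f$ with $f(\emptyset)=0$. If a walk within the budget exists, a deterministic polynomial-time algorithm returns one of value at least $f(Y)/O(\log s)$, for every set $Y$ of at most $s$ vertices on any such walk.

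BestArm calls this algorithm with budget $a$ and $s=k$, trying every start in the hub and every endpoint. The earlier algorithm of Chekuri and Pál [8] gives the same ratio in quasi-polynomial time.

### 4.2 Comparison with MaxCrit

**Corollary 4.2.** *Consider MaxCrit with a single source, chosen inside the cluster. On $\theta$-cohesive instances with optimum at least 1, it has a randomized polynomial-time $O(\log k/(\kappa\theta))$-approximation.*

*Proof.* Try each source $s$. On clusters containing the block of $s$, we have $\Phi(R)=\mathbb E|\mathrm{out}(V(R))\setminus I|$, which is an average of coverage functions. Each such cluster is covered by two walks of at most $k-1$ steps from that block, and each such walk is itself a cluster.

Estimate all values within $1/(8\alpha)$ by sampling, and apply the algorithm of Section 4.1.1 with budget $k-1$. The best result has $\Phi$ at least a $1/(4\alpha)$ fraction of the optimum. Lemma 3.2 completes the proof. □

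Under the hypothesis of Theorem 1(a), ECrit is thus strictly harder to approximate than single-source MaxCrit on cohesive instances.

## 5 RELATED WORK

Criticality was introduced in [5] and developed in [6]. Both papers approach it through connected submodular maximization, by analogy with influence maximization [13]. Algorithms for that problem appear in [7, 14], and algorithms for the related orienteering problem in [1, 8]. By Observation 1, their guarantees do not apply directly to ECrit.

The failure of submodularity when nodes or edges are made more transmissive is known in other settings. These include cascade network design [20], boosting in social networks [15] and reliability maximization [12]. Bhaskara et al. [3] prove guarantees for a max–min connection objective under edge additions. We know of no earlier polylogarithmic guarantee for criticality that does not rely on submodularity, and of no earlier study of the dependence on the number of clusters.

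Several tools are borrowed. The differential inequality in Lemma 3.2 is in the style of Moore and Shannon [18], and comparing pivotal edges with their endpoints is a standard device (see, e.g., [11]). Repeating an orienteering algorithm on residual rewards, and deriving hardness for budgeted coverage from Group Steiner Tree, both appear in [8]. Our lower bounds rest on the hardness theorems of [10, 16, 17].

## 6 CONCLUSIONS

For cohesive clusters with $\mathrm{OPT}\ge\max(B,1)$, and under the stated complexity hypotheses, contiguity is what makes a polylogarithmic approximation possible. A single cluster must catch the infection and spread it, and each task costs a logarithm. Passing the infection between two chosen clusters contains Densest Subgraph and costs a factor of about $k$.

We have not determined whether the factor $\Lambda$ can be removed when the blocks cover the whole population. The exact power of $\log k$ for $r\ge2$ also remains open. RelayCrit has a large polynomial running time, and we have not evaluated it experimentally.

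## A APPENDIX: PROOFS OF THE LOWER BOUNDS

Let $N$ be the size of the instance we reduce from, assumed large. There is one source $s$, and edges have $p_e=1$ unless stated otherwise. A *crowd* is a set of $W$ pendant nodes attached to one node. Let $n_0$ be the number of nodes outside crowds. Both $n_0$ and $W$ will be polynomial in $N$, and $n_0$ does not depend on $W$.

In Sections A.1–A.3, $q<1$ is fixed. A *wire* is a path of $N$ nodes of degree two, all in one block. Every path from $s$ to a crowd will traverse a wire.

For a set $R$ of blocks, let $c(R)$ be the expected number of infected crowd nodes under $\mathbf x^R$ after the wires outside $V(R)$ are deleted. The probability that one of these wires is entirely open is at most $nq^N\le1/n$. Hence

$$B\le n_0+1,\qquad|\mathrm{crit}(R)-c(R)|\le n_0+1. \tag{4}$$

We also use $xy/2\le1-(1-y)^x\le xy$, valid for integers $x\ge0$ and $y\in[0,1]$ with $xy\le1$.

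### A.1 Proof of Theorem 1(a)

*Squaring a coverage objective.* In connected coverage, each vertex of a tree $T$ covers a subset of $\{1,\dots,g\}$. We seek a connected set $R$ of at most $k$ vertices maximizing the number $\mathrm{cov}(R)$ of covered elements. Assume that the optimum is positive. Build the following instance.

- Each vertex $b$ of $T$ has a center node. Centers are joined along the edges of $T$.
- Each element has a *gate*, joined to $s$ by an edge of probability $1/g$, and a *leader* with a crowd.
- For each element covered by $b$, one wire joins the center of $b$ to the gate, and another joins it to the leader.

Block $b$ consists of its center and these wires, and $H$ agrees with $T$ on these blocks. The source, each gate, and each leader with its crowd form further blocks, isolated in $H$ and assigned coverage zero. The instance is 1-cohesive.

If a cluster has $\mathrm{cov}(R)=x$, then

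$$c(R)=\big(1-(1-q/g)^x\big)\,q^2Wx .$$

Choose $W$ so that $K=q^3W/g\ge4(n_0+1)$. By (4), $\mathrm{crit}(R)\le2K\max(x,1)^2$, and $\mathrm{crit}(R)\ge Kx^2/4$ for $x\ge1$. Thus $\mathrm{OPT}\ge\max(B,1)$. Since coverage 1 is trivial to obtain, a $\rho$-approximation for ECrit gives a $\beta$-approximation for connected coverage, with $\beta=\sqrt{8\rho}$.

*Hardness of coverage.* Group Steiner Tree asks for a cheapest subtree that contains a given root and meets every group. Even on trees, inputs of size $\nu$ admit no $\log^{2-\varepsilon'}\nu$-approximation for any fixed $\varepsilon'>0$, unless NP has randomized quasi-polynomial algorithms [10].

Guess a value $C$ between the optimum and twice the optimum. Keep the part of the tree reachable from the root through edges of cost at most $C$. Replace an edge of cost $y$ by a path of $1+\lfloor y\nu/C\rfloor$ edges. The optimal tree now has at most $2\nu$ vertices, and a rooted subtree with $z$ edges yields one of original cost at most $zC/\nu$. Discard the groups that contain the root.

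Suppose that $g'$ groups remain uncovered. Join $\nu$ copies of the tree at the root, give each its own copy of these groups, and set $k=2\nu^2$. The optimum coverage is $\nu g'$. For $\beta<\nu$, a $\beta$-approximate solution covers more than $g'$ elements, so it contains the root. In some copy it covers at least $g'/(2\nu\beta)$ groups per non-root vertex. Buy that subtree and repeat.

The usual harmonic sum bounds the total number of edges bought by $2\nu\beta(1+\ln\nu)$. This gives ratio $O(\beta\log\nu)$ for Group Steiner Tree. If $\rho=O(\log^{2-\varepsilon}n)$, that ratio is $O(\log^{2-\varepsilon/2}\nu)$, which is excluded. □

### A.2 Proof of Theorem 1(b)

Let $\Gamma$ be the input graph, let $m\ge2$, and let $d^*\ge1$ be the optimum number of edges. Write $e(P,Q)$ for the number of ordered adjacent pairs in $P\times Q$.

Given sets $P,Q$ of size at most $2m$, we can find at most $m$ vertices spanning at least $e(P,Q)/56$ edges. Indeed, $P\cup Q$ spans at least $e(P,Q)/2$ edges. Repeatedly deleting a vertex of minimum degree, until at most $m$ remain, retains at least a fraction $\frac{m(m-1)}{4m(4m-1)}\ge\frac1{28}$ of them.

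The map consists of $r$ disjoint stars and the isolated block $\{s\}$.

- The central block of star $j$ contains a node $c_j$. The source is adjacent to $c_1$. Node $c_r$ has a crowd, which lies in its block.
- For each vertex $u$ of $\Gamma$, star $j$ has an *entry* leaf and an *exit* leaf. Each contains a port node adjacent to $c_j$.
- For each $j<r$ and each ordered adjacent pair $(u,v)$, attach one wire to the exit port of $u$ in star $j$, and another to the entry port of $v$ in star $j+1$. Each wire belongs to the block of its port. Join their free ends by an edge of probability $p=N^{-2}$.

The instance is 1-cohesive. Set $k=2m+1$, and choose $W$ so that $K=Wp^{r-1}\ge4(n_0+1)$.

In every star, choose the center and both leaves of each vertex of a densest $m$-subgraph. Each of the $r-1$ gaps is then crossed independently with probability at least $pd^*$. By (4),

$$\mathrm{OPT}\ge K(d^*)^{r-1}/2\ge\max(B,1).$$

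Conversely, take any solution, with union $R$. Let $P_j$ and $Q_j$ be the vertices whose exit and entry leaves, respectively, are chosen in star $j$. Then

$$c(R)\le K\prod_{j<r}e(P_j,Q_{j+1}).$$

If the product is zero, put $d=1$, a value attained by any edge of $\Gamma$. Otherwise each star contains exactly one cluster, so all the sets $P_j,Q_j$ have size at most $2m$. In that case put $d=\max_je(P_j,Q_{j+1})$.

In both cases $\mathrm{crit}(R)\le2Kd^{r-1}$. A $\rho$-approximate solution therefore has $d\ge d^*/(4\rho)^{1/(r-1)}$, and it yields at most $m$ vertices spanning at least $d/56$ edges. □

### A.3 Proof of Theorem 2(a)

We reduce from Vertex Cover with budget $m\ge1$, on a graph with edges $e_1,\dots,e_L$ and no isolated vertices. The map is a star with one leaf for each vertex. The central block contains nodes $s=z_0,z_1,\dots,z_L$ and a crowd attached to $z_L$. For each end $u$ of $e_i$, leaf $u$ contains a wire from $z_{i-1}$ to $z_i$. Set $k=m+1$.

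By (4), the center together with a vertex cover has criticality at least $W-n_0-1$. A cluster whose leaves do not form a vertex cover has criticality at most $n_0+1$.

We may assume $\varepsilon<1$, and we take $W=n_0^{\lceil2/\varepsilon\rceil}$. The gap then exceeds $n^{1-\varepsilon}$. If a cover of size $m$ exists, then $\mathrm{OPT}\ge\max(B,1)$, and any $n^{1-\varepsilon}$-approximation finds such a cover. □

### A.4 Proof of Theorem 2(b)

Use $\Gamma$, $m$ and $e(\cdot,\cdot)$ as in Section A.2, and set $k=2m+1$. The map is a star of one-person blocks, with center $z$ and leaves $a_u,b_u$ for each vertex $u$ of $\Gamma$. Its edges are also contacts, so the instance is 1-cohesive. No other node belongs to a block.

For each ordered adjacent pair $\pi=(u,v)$, create a gate $g_\pi$ adjacent to $s$ and $a_u$, and a leader $h_\pi$ adjacent to $b_v$. Give each leader a crowd. Join $g_\pi$ to $h_{\pi'}$ whenever $\pi\ne\pi'$. Set $q=1/(2n_0^4)$ and $W=n_0/q^3$.

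Fix a cluster $R$, and let $P=\{u:a_u\in R\}$ and $Q=\{v:b_v\in R\}$. If $e(P,Q)>0$, then $z\in R$. Couple the two epidemics by opening all of $V(R)$ in a baseline configuration, and count the leaders that become newly infected. Consider the open nodes outside $V(R)$, excluding the source and the crowds.

- With probability at most $(n_0q)^3$, there are three or more. This contributes at most $n_0^4q^3=q^2/2$ to the expected count.
- Otherwise, a leader can be newly infected only if these nodes are exactly one gate $g_\pi$ and that leader $h_{\pi'}$. If $\pi\ne\pi'$, the leader was already infected.
- If $\pi=\pi'=(u,v)$, the leader is newly infected exactly when $a_u,z,b_v$ lie in $R$ and are not all open at baseline. For each pair counted by $e(P,Q)$, this whole event has probability between $q^2/2$ and $q^2$.

Each newly infected leader adds $qW$ crowd infections in expectation, and the nodes outside crowds add at most $n_0$ in total. Therefore

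$$\tfrac12n_0\,e(P,Q)\le\mathrm{crit}(R)\le n_0\big(e(P,Q)+2\big).$$

In particular $\mathrm{OPT}\ge n_0d^*\ge1$, and a $\rho$-approximate cluster has $e(P,Q)+2\ge d^*/\rho$. The better of a single edge and the set extracted as in Section A.2 is an $O(\rho)$-approximation for Densest $m$-Subgraph. □
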